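\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\fnorm}[1]{\lVert#1\rVert_F}
\newcommand{\twonorm}[1]{\lVert#1\rVert_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mvec}{vec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Pure Differential Privacy by Compression Alone:\\
The Optimal Distortion of a Matrix Mask}
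\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A matrix mask publishes $\Phi X$ in place of an $n\times p$ database $X$, where
$\Phi$ is a secret random matrix drawn without looking at the data. Gaussian
masks satisfy only approximate differential privacy unless their output is
truncated. We show that other masks satisfy pure differential privacy, with no
truncation and no additive noise, and we determine how accurate such a mask can
be. Suppose that records have norm at most one and $X^TX\succeq\lambda I$. Let
$\alpha\le1$ be the privacy parameter and put $K=\alpha\lambda$. Over all
distributions of $\Phi$, the least relative Frobenius error of the compressed
covariance is, up to absolute constants, $p^{3/2}/K$ for $p\le K\le p^2$, then
$\sqrt{p/K}$ up to $K=p^3$, and $p^2/K$ beyond. So masks are as accurate as
arbitrary private algorithms in the first range, and lose a factor $\sqrt p$ in
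the last. For rotation invariant masks the optimal error is
$\min\{p/\sqrt K,\,p^2/K\}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
One of the oldest ways to protect a table of confidential records is to publish
random linear combinations of them~\cite{DP91}. If the records are the rows of
an $n\times p$ matrix $X$, the curator draws an $m\times n$ matrix $\Phi$, keeps
it secret, and releases $Y=\Phi X$. The map is linear and can be fixed before
any data arrive. The output is again a data table, and when $Y^TY$ is close to
$X^TX$ an analyst can run regression or principal component analysis (PCA) on it
directly.

Zhou, Ligett and Wasserman~\cite{ZLW09} studied the differential privacy of this
scheme for Gaussian $\Phi$. Two Gaussian laws with different covariances have an
unbounded likelihood ratio, so the scheme is not purely private as it stands.
Their remedy is to redraw $\Phi$ until the covariance of $Y$ is close to a fixed
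reference matrix. The law of $\Phi$ then depends on the data, and the guarantee
covers only databases whose covariance is already known to be near the
reference. Later work kept $\Phi$ independent of the data and weakened the goal
to approximate privacy.

A passing remark in~\cite{ZLW09} notes that $\Phi$ need not be Gaussian. We take
the law of $\Phi$ as the object to be optimized. \emph{Can multiplication by a
data-independent random matrix be purely differentially private, and if so, how
well can it preserve the covariance?}

We answer both parts, with upper and lower bounds that agree up to absolute
constants (Theorem~\ref{thm:main}). The answer has three regimes, which come
from an asymmetry. Pure privacy requires that a database can look as if a record
had been added, and also as if one had been removed. A heavy-tailed component of
rank $O(p)$ in $\Phi^T\Phi$ takes care of additions. Removals are harder, because
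$\Phi^T\Phi$ is positive semidefinite and cannot have a heavy negative tail. One
can imitate a removal by subsampling the records, or by randomizing the overall
noise level. Our lower bound shows that no mask improves on the better of these
two methods by more than a constant factor. It makes no assumption on the law of
$\Phi$ or on its number of rows.

For PCA on well-conditioned data with bounded entries and fixed $\alpha$, our
mask has vanishing Frobenius error when $p=o(n^{2/5})$. The corresponding
condition in~\cite{ZLW09} is $p=o((n/\log n)^{1/4})$, and we need no reference
matrix. We also obtain an affine mask $\Phi X+\Delta$ that is purely private on
all databases with bounded records.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:def} gives
definitions. The results are stated in Section~\ref{sec:results}.
Section~\ref{sec:upper} describes the masks and Section~\ref{sec:lower} the lower
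bounds; Section~\ref{sec:proof-main} combines them. The longer proofs are in the
appendices.

\subsection{Related Work}
\label{sec:related}
Blocki, Blum, Datta and Sheffet~\cite{BBDS12} proved that the untruncated
Gaussian mask is $(\alpha,\delta)$-private on databases whose least singular
value is large. Sheffet~\cite{She19} and Lev et al.~\cite{Lev25} refined the
analysis. Related mechanisms include fast sketches~\cite{Lev26}, orthogonal masks
with added noise~\cite{Ding22}, and Wishart projections~\cite{Hu26}. These
guarantees are approximate or R\'enyi guarantees. Lin et al.~\cite{Lin25} convert
approximate privacy to pure privacy by mixing with a uniform distribution and
adding Laplace noise, but the result is no longer of the form $\Phi X$. We know
of no earlier purely private mask that preserves the covariance.

For unrestricted algorithms, purely private covariance release was settled by
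Nikolov~\cite{Nik23}, d'Orsi and Novikov~\cite{dN25}, and d'Orsi, Novikov and
McKelvie~\cite{dNM26}. Their rate is our benchmark. Their lower bounds are
packing arguments in the style of Hardt and Talwar~\cite{HT10}. Such bounds apply
to every algorithm, so they cannot show that masks are worse. Lower bounds for
data-independent \emph{additive} noise appear in~\cite{ENU20}.

Our constructions use several known ideas. Heavy-tailed noise was used to hide a
data-dependent scale by Nissim, Raskhodnikova and Smith~\cite{NRS07}. Positive
semidefinite Wishart noise appears in~\cite{JXZ16,She19}; on its own it cannot
give pure privacy, since the support of the output moves with the data. Ghazi,
Kumar and Manurangsi~\cite{GKM23} overcame the same kind of obstacle for counting
in the shuffle model by dropping each input at random. Subsampling plays that
role here.

\section{Definitions and preliminaries}
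\label{sec:def}
\noindent{\bf Notation:}
We write $\twonorm{\cdot}$, $\fnorm{\cdot}$ and $\|\cdot\|_*$ for the spectral
(or Euclidean), Frobenius and nuclear norms, and $|A|$ for the determinant. The
letters $c,C$ denote positive absolute constants that may change from line to
line, and $\asymp$ means equality up to such constants. The standard $p\times p$
Wishart law with $N$ degrees of freedom is $\mathcal W_p(N)$. A database $X$ has
rows $x_1,\dots,x_n\in\R^p$ and Gram matrix $\Sigma=X^TX$. For $\lambda\ge1$ let
\[
\Sset_n(\lambda)=\{X\in\R^{n\times p}:\ \twonorm{x_i}\le1\text{ for all }i,\quad
X^TX\succeq\lambda I\}.
\]
Some lower bound on $\Sigma$ is needed for a mask to be private, since $Xv=0$
implies $\Phi Xv=0$. The same class is used for Gaussian masks
in~\cite{She19,Lev25}. Two databases are \emph{neighbors} if they differ in one
row.

\begin{definition}[\textsc{Pure privacy}~\cite{DMNS06}]
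An algorithm $\mathcal A$ is \emph{$\alpha$-private} on $\Sset_n(\lambda)$ if
$\prob{\mathcal A(X)\in\mathcal E}\le e^\alpha\prob{\mathcal A(X')\in\mathcal E}$
for all neighbors $X,X'\in\Sset_n(\lambda)$ and all measurable $\mathcal E$.
\end{definition}

If two databases are joined by $k$ neighboring steps inside $\Sset_n(\lambda)$,
the same inequality holds with $e^{\alpha k}$. This is called group privacy.

\begin{definition}[\textsc{Distortion}]
The distortion of an output $Y\in\R^{m\times p}$ is
\[
D=\Sigma^{-1/2}\,Y^TY\,\Sigma^{-1/2}-I .
\]
An algorithm is \emph{$\rho$-accurate} if $\prob{\fnorm{D}\le\rho}\ge2/3$ for
every $X\in\Sset_n(\lambda)$.
\end{definition}

\begin{definition}[\textsc{Masks}]
A \emph{mask} is an algorithm $X\mapsto\Phi X$, where $\Phi$ is a random
$m\times n$ matrix whose law does not depend on $X$. It is \emph{invariant} if
$\Phi O$ has the law of $\Phi$ for every orthogonal $O$.
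\end{definition}

Gaussian masks and uniformly random orthogonal projections are invariant. The
condition $\twonorm{D}\le\gamma$ says that $\Phi$ is a $(1\pm\gamma)$ subspace
embedding for the columns of $X$.

We use the following standard estimates. If $W\sim\mathcal W_p(N)$ with $N\ge p$,
then~\cite[Theorem 4.6.1]{Ver18}
\begin{equation}
\label{eq:wishart}
\prob{\twonorm{W/N-I}\le C\sqrt{p/N}}\ge0.995 .
\end{equation}

\begin{proposition}[Hanson--Wright; \cite{RV13}, Theorems 1.1 and 2.1]
Let $\xi$ have independent coordinates of mean zero and variance one, bounded in
absolute value by $2$. For fixed matrices $A,B$ and all $x>0$,
\begin{align}
\label{eq:HW1}
\prob{|\xi^TB\xi-\tr B|>C(\sqrt x\fnorm{B}+x\twonorm{B})}&\le2e^{-x},\\
\label{eq:HW2}
\prob{\big|\twonorm{A\xi}-\fnorm{A}\big|>x}&\le2\exp(-cx^2/\twonorm{A}^2).
\end{align}
\end{proposition}

\section{Optimal distortion and summary of results}
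\label{sec:results}
Let $\rho_{\rm all}$, $\rho_{\rm mask}$ and $\rho_{\rm inv}$ be the infimum of
those $\rho$ for which there is an $\alpha$-private, $\rho$-accurate algorithm,
mask, or invariant mask, respectively. The number $m$ of output rows is
unrestricted. Throughout,
\[
0<\alpha\le1,\qquad\lambda\ge1,\qquad K=\alpha\lambda .
\]
The class $\Sset_n(\lambda)$ is empty if $n<\lambda p$. Our lower bounds need
only a constant factor more.

\begin{theorem}
\label{thm:main}
Let $n\ge17\lambda p$. Up to absolute constants, the optimal distortions are
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccc}
 & K\le p & p\le K\le p^2 & p^2\le K\le p^3 & K\ge p^3\\ \hline
\rho_{\rm all}  & \sqrt p & p^{3/2}/K & p^{3/2}/K  & p^{3/2}/K\\
\rho_{\rm mask} & \sqrt p & p^{3/2}/K & \sqrt{p/K} & p^2/K\\
\rho_{\rm inv}  & \sqrt p & p/\sqrt K & p^2/K      & p^2/K
\end{array}
\]
Each entry $\rho$ of the last two rows is attained, up to a constant, by an
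explicit mask with $m=\min\{n,\lceil p^2/\rho^2\rceil\}$ rows.
\end{theorem}

The first row is the known rate~\cite{dN25,dNM26}, transferred to
$\Sset_n(\lambda)$. The other two rows are new. Masks match unrestricted
algorithms exactly when $K=O(p^2)$. At $K=p^2$ every invariant mask is worse than
the best mask by a factor of order $\sqrt p$. For $K\ge p^3$ every mask is worse
than the best algorithm by that factor. The theorem is proved in
Section~\ref{sec:proof-main}.

\begin{remark}
Since $\twonorm{D}\ge\fnorm{D}/\sqrt p$, the table divided by $\sqrt p$ gives
lower bounds in spectral norm. Section~\ref{sec:upper} matches them, except for a
factor of at most $\sqrt{\ln2p}$ for general masks when $p^2/\ln2p\le K\le p^3$.
As in~\cite{ZLW09}, accuracy always refers to the Gram matrix of the released
table. We do not claim the lower bounds of the last two rows for other
estimators computed from $\Phi X$.
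\end{remark}

We now specialize to the scaling used in~\cite{ZLW09}.

\begin{example}
\label{ex:binary}
Fix $\kappa\ge17$. Consider all databases with $\twonorm{x_i}\le\sqrt p$ and
$X^TX/n\succeq I/\kappa$, where $n\ge\kappa p$. This includes the well-conditioned
matrices in $\{-1,1\}^{n\times p}$. Dividing by $\sqrt p$ gives
$\Sset_n(\lambda)$ with $\lambda=n/(\kappa p)$.
\end{example}

Substituting $K\asymp\alpha n/p$ in Theorem~\ref{thm:main} gives the following.

\begin{corollary}
On the class of Example~\ref{ex:binary}, an $\alpha$-private mask with accuracy
$\rho=o(1)$ exists if and only if $p=o((\alpha n)^{2/5})$. The same condition is
necessary for any algorithm. An invariant such mask exists if and only if
$p=o((\alpha n)^{1/3})$.
\end{corollary}

This controls PCA. The error $B=(Y^TY-X^TX)/n$ satisfies
$\fnorm{B}\le\twonorm{X^TX/n}\fnorm{D}$. By the perturbation bound
of~\cite{ZB05}, the projector on a leading eigenspace with eigengap $g$ moves by
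at most $2\fnorm{B}/g$ in Frobenius norm, provided $\fnorm{B}\le g/4$.

An additive term removes the assumption on $\Sigma$. Such affine masks were left
for future work in~\cite{ZLW09}.

\begin{corollary}
\label{cor:affine}
For $0<\gamma\le1$ there are a number $\lambda$ and a data-independent random
pair $(\Phi,\Delta)$ with $O(p/\gamma^2)$ rows such that $Y=\Phi X+\Delta$ is
$\alpha$-private on all databases with $\twonorm{x_i}\le1$. With probability at
least $0.9$, every unit vector $v$ satisfies
\[
\big|\twonorm{Yv}^2-\lambda-\twonorm{Xv}^2\big|\le
\gamma\twonorm{Xv}^2+\frac{C}{\alpha}\Big(p+\frac{\ln2p}{\gamma}\Big).
\]
\end{corollary}

\section{Pure privacy without truncation}
\label{sec:upper}
Each of our masks is a Gaussian mask with a random covariance. We draw a positive
semidefinite $n\times n$ \emph{weight matrix} $M$ and an independent $m\times n$
standard Gaussian matrix $G$, with $m\ge p$, and set
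\begin{equation}
\label{eq:compress}
\Phi=m^{-1/2}\,G\,M^{1/2}.
\end{equation}

\begin{lemma}
\label{lem:compress}
If $X\mapsto X^TMX$ is $\alpha$-private, so is the mask~\eqref{eq:compress}. It is
invariant if the law of $M$ is invariant under orthogonal conjugation. Put
$A=\Sigma^{-1/2}X^TMX\Sigma^{-1/2}$. Given $M$, with probability at least $0.99$,
\[
\|D\|\le\|A-I\|+C\sqrt{p/m}\,\|A\|
\]
in both the spectral and the Frobenius norm.
\end{lemma}
\begin{proof}
Given $M$, the rows of $\Phi$ are independent $N(0,M/m)$, which proves the
invariance claim. The rows of $\Phi X$ are independent $N(0,X^TMX/m)$, so $\Phi X$
can be generated from $X^TMX$ and privacy follows. Finally, $I+D$ has the law of
$A^{1/2}(W/m)A^{1/2}$ with $W\sim\mathcal W_p(m)$. Apply~\eqref{eq:wishart} and
the inequality $\|A^{1/2}BA^{1/2}\|\le\twonorm{B}\|A\|$.
\end{proof}

There is never a need for more than $n$ rows. With $O$ uniformly random
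orthogonal, the mask $OM^{1/2}$ has $D=A-I$. It inherits privacy and invariance
in the same way, since the law of $OM^{1/2}X$ given $M$ depends only on $X^TMX$.

The basic ingredient of $M$ is a matrix Student distribution. For an integer
$N\ge p$, let
\[
T_N=W^{-1/2}G',\qquad W\sim\mathcal W_N(2N-p),
\]
where $G'$ is an independent $N\times n$ standard Gaussian matrix. The rows of
$T_N$ share the random matrix $W$ and are not independent. For positive definite
$p\times p$ matrices $\Sigma$ and $Z$ define
\[
\ell(\Sigma,Z)=\ln\frac{|\Sigma+Z|^2}{4^p\,|\Sigma|\,|Z|}\ \ge0 .
\]
The next lemma is proved in Appendix~\ref{app:student}.

\begin{lemma}
\label{lem:student}
There is an integer constant $C_0\ge4$ such that the following hold for
$N\ge N_0:=C_0p$ and $X\in\Sset_n(\lambda)$.
\begin{enumerate}
\item[(a)] The matrix $Z=X^TT_N^TT_NX$ has density
\[
g_{N,\Sigma}(Z)=b_N^{-1}\,|Z|^{-(p+1)/2}\,e^{-N\ell(\Sigma,Z)/2}
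\]
on $\{Z\succ0\}$, where $b_N$ does not depend on $\Sigma$.
\item[(b)] Let $X'\in\Sset_n(\lambda)$ be a neighbor of $X$ with Gram matrix
$\Sigma'$, and let $\Sigma_s=(1-s)\Sigma+s\Sigma'$ for $0\le s\le1$. Then
\[
\Big|\frac{d}{ds}\ell(\Sigma_s,Z)\Big|\le
\frac2\lambda\min\big\{1,\sqrt{\ell(\Sigma_s,Z)}\big\}.
\]
In particular $g_{N,\Sigma}\le e^{N/\lambda}g_{N,\Sigma'}$.
\item[(c)] With probability at least $0.99$, the matrix
$F=\Sigma^{-1/2}Z\Sigma^{-1/2}$ satisfies
$\twonorm{F-I}\le\min\{1,C\sqrt{p/N}\}$.
\item[(d)] $b_N\le e^{p^2}b_{2N}$.
\end{enumerate}
\end{lemma}

Part (b) already gives a purely private mask, with $M=T_N^TT_N$ and
$N=\lfloor K\rfloor$. Two modifications make it more accurate. In the first, the
Student part is small and a subsample carries the signal.

\begin{procedure}[\textsc{Subsampling with a Student component}]
\label{proc:sub}
Suppose $K\ge8N_0$. Put $q=\alpha/8$ and $\eta=8N_0/K$. Draw independent
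Bernoulli$(q)$ variables $\delta_1,\dots,\delta_n$, independent of $T_{N_0}$, and
use~\eqref{eq:compress} with
\[
M=q^{-1}\diag(\delta_1,\dots,\delta_n)+\eta\,T_{N_0}^TT_{N_0}.
\]
\end{procedure}

The Student part acts on all records, including those left out of the subsample.
Privacy therefore survives even when the subsample is degenerate.

\begin{theorem}
\label{thm:sub}
Procedure~\ref{proc:sub} is $\alpha$-private on $\Sset_n(\lambda)$. For each
$X\in\Sset_n(\lambda)$, with probability at least $0.9$,
\[
\fnorm{D}\le C\Big(\frac{p^{3/2}}K+\sqrt{\frac pK}+\frac p{\sqrt m}\Big),\qquad
\twonorm{D}\le C\Big(\frac pK+\sqrt{\frac{\ln2p}K}+\sqrt{\frac pm}\Big).
\]
\end{theorem}

The second modification takes $N$ much larger than $K$, but halves it a geometric
number of times. An unusual output is then explained by a small $N$, for which
the likelihood depends only weakly on $\Sigma$.

\begin{procedure}[\textsc{Random degrees of freedom}]
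\label{proc:df}
Suppose $K\ge N_0$. If $K<9C_0p^2$, let $N=\lfloor K\rfloor$. Otherwise put
$N_j=2^jN_0$, let $J$ be the largest index with $N_J\le K^2/(81p^2)$, and choose
$N=N_j$ with probability $\pi_j\propto10^j$ for $0\le j\le J$.
Use~\eqref{eq:compress} with $M=T_N^TT_N$. The value of $N$ is not released.
\end{procedure}

\begin{theorem}
\label{thm:df}
Procedure~\ref{proc:df} is an invariant mask and is $\alpha$-private on
$\Sset_n(\lambda)$. For each $X\in\Sset_n(\lambda)$, with probability at least
$0.85$,
\[
\frac{\fnorm{D}}{\sqrt p}\le\twonorm{D}\le
C\Big(\min\Big\{\sqrt{\frac pK},\ \frac{p^{3/2}}K\Big\}+\sqrt{\frac pm}\Big).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\section{Lower bounds for arbitrary masks}
\label{sec:lower}
The usual packing argument gives the following bound. We check it on
$\Sset_n(\lambda)$ in Appendix~\ref{app:packing}.

\begin{proposition}
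\label{prop:packing}
If $n\ge4\lambda p$, every $\alpha$-private, $\rho$-accurate algorithm has
$\rho\ge c\min\{\sqrt p,\ p^{3/2}/K\}$.
\end{proposition}

To go further we use the fact that one matrix $\Phi$ acts on every column. Take a
database of random signs, and add a sparse vector with $k$ large entries to its
first column. By group privacy, with probability about $e^{-\alpha k}$ the output
must look like an accurate compression of the original database. On that event
$\Phi$ preserves the geometry of the last $p-1$ columns, yet hides the extra
length of the first.

The next two lemmas show that a fixed matrix cannot do both. The first says that
preserving $p-1$ random columns, even with probability as small as $e^{-cp^2}$,
forces $\Phi^T\Phi$ to dominate a matrix close to the identity.

\begin{lemma}
\label{lem:structure}
There are constants $c_1,p_1>0$ with the following property. Let
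$n\ge p\ge p_1$, let $U$ be an $n\times(p-1)$ matrix of independent random signs,
and let $M\succeq0$ be fixed. If
\[
\prob{\fnorm{U^T(M-I)U}\le2\rho n}>e^{-c_1p^2},
\]
then there is a matrix $Q$ with $0\preceq Q\preceq M$ and
\begin{equation}
\label{eq:Q}
\fnorm{Q-I}\le\frac{C\rho n}{p}+\sqrt p,\qquad
\tr Q\ge n-\frac{C\rho n}{\sqrt p}-p .
\end{equation}
\end{lemma}

The second says that such a matrix almost never erases a random sparse vector. A
\emph{random $k$-spike} is a vector $s\in\R^n$ whose support is a uniformly random
set of size $k$, with independent entries uniform on $[-1,1]$ on that set.

\begin{lemma}
\label{lem:spike}
There is a constant $\eps_0>0$ with the following property. Let
$1/\alpha\le k\le n$, let $s$ be a random $k$-spike, and let $Q\succeq0$ be fixed
with $\tr Q\ge3n/4$. Suppose that either
\begin{enumerate}
\item[(i)] $O=I$ and $\fnorm{Q-I}^2\le\eps_0n/\alpha$, or
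\item[(ii)] $O$ is uniformly random orthogonal, independent of $s$, and
$\fnorm{Q}^2\le\eps_0n^2/(\alpha k)$.
\end{enumerate}
Then $\prob{s^TO^TQOs\le\eps_0k}<e^{-3\alpha k}$.
\end{lemma}

Condition (i) is sharp up to the constant. A diagonal matrix that keeps a fraction
$q$ of the records, with weight $1/q$, has $\fnorm{Q-I}^2\approx n/q$ and erases a
sparse spike with probability about $e^{-qk}$. This is the source of the middle
regime. A random rotation spreads the spike over all coordinates, which is why
invariant masks do worse.

The lemmas are proved in Appendices~\ref{app:structure} and~\ref{app:spike}. They
lead to the main result of this section, proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
Let $n\ge17\lambda p$ and $K\ge p$. Every $\alpha$-private, $\rho$-accurate mask
has
\[
\rho\ge c\min\big\{\sqrt{p/K},\ p^2/K\big\}.
\]
If the mask is invariant, then $\rho\ge c\min\{p/\sqrt K,\ p^2/K\}$.
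\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}
For unrestricted algorithms we use a known bound.

\begin{proposition}[\cite{dN25,dNM26}]
\label{prop:nuclear}
Let $Z\in\R^{p\times p}$ have density proportional to $\exp(-\alpha\|Z\|_*/2)$.
Then $X\mapsto X^TX+Z$ is $\alpha$-private on databases with $\twonorm{x_i}\le1$,
and $\twonorm{Z}\le Cp/\alpha$ with probability at least $2/3$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:packing} gives the lower bounds in the first row, in the
first column, and for $\rho_{\rm mask}$ when $K\le p^2$. Theorem~\ref{thm:lower}
gives the others, because $\sqrt{p/K}\le p^2/K$ exactly when $K\le p^3$, and
$p/\sqrt K\le p^2/K$ exactly when $K\le p^2$.

The zero mask is invariant and has $\fnorm{D}=\sqrt p$. This proves all upper
bounds when $K$ is at most a constant times $p$, so assume $K\ge Cp$ with $C$
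large. For the first row, symmetrize the output of
Proposition~\ref{prop:nuclear}. Release its square root if it is positive
semidefinite, and zero otherwise. When $\twonorm{Z}\le Cp/\alpha\le\lambda$ the
first case occurs, and $\fnorm{D}\le\sqrt p\twonorm{Z}/\lambda\le Cp^{3/2}/K$.

Theorem~\ref{thm:sub} gives the second row for $K\le p^3$. Theorem~\ref{thm:df}
gives the third row and the last entry of the second. In each case
$m=\lceil p^2/\rho^2\rceil\ge p$ rows suffice. If this exceeds $n$, use the mask
$OM^{1/2}$ described after Lemma~\ref{lem:compress}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
Take $\lambda=\lceil C(p/\gamma+\gamma^{-2}\ln2p)/\alpha\rceil$ and
$m=\lceil Cp/\gamma^2\rceil$. Append $\lambda$ copies of $I_p$ below $X$. The
result lies in $\Sset_{n+\lambda p}(\lambda)$ and has Gram matrix
$X^TX+\lambda I$. Apply Procedure~\ref{proc:sub} to it, and let $\Delta$ be the
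contribution of the appended rows. Theorem~\ref{thm:sub} gives privacy and
$\twonorm{D}\le\gamma$. The error in direction $v$ is then at most
$\gamma(\twonorm{Xv}^2+\lambda)$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:student}}
\label{app:student}
(a) Given $W$, the matrix $Y=T_NX$ has density proportional to
\[
|W|^{p/2}\,|\Sigma|^{-N/2}\exp\big(-\tfrac12\tr(WY\Sigma^{-1}Y^T)\big).
\]
The density of $W$ is proportional to $|W|^{(N-p-1)/2}e^{-\tr W/2}$. As a function
of $W$, the product is an unnormalized Wishart density with $2N$ degrees of
freedom. Integrating it shows that $Y$ has density proportional to
\[
|\Sigma|^{-N/2}\,|I_N+Y\Sigma^{-1}Y^T|^{-N}=|\Sigma|^{N/2}\,|\Sigma+Y^TY|^{-N}.
\]
Passing from $Y$ to $Z=Y^TY$ multiplies this by a constant times
$|Z|^{(N-p-1)/2}$~\cite[Theorem 2.1.14]{Mui82}. Thus
\begin{equation}
\label{eq:density}
g_{N,\Sigma}(Z)\ \propto\ |\Sigma|^{N/2}\,|Z|^{(N-p-1)/2}\,|\Sigma+Z|^{-N},
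\end{equation}
with a constant that depends only on $N$ and $p$. This is (a).

(b) We have $\Sigma_s\succeq\lambda I$, and $\Sigma'-\Sigma=x'x'^T-xx^T$, where
$x,x'$ are the differing rows. Let $\mu_i$ be the eigenvalues of
$F_s=\Sigma_s^{-1/2}Z\Sigma_s^{-1/2}$, and put $w_i=(1-\mu_i)/(1+\mu_i)\in(-1,1)$.
Then
\begin{equation}
\label{eq:ell}
\ell(\Sigma_s,Z)=\sum_i\ln\frac{(1+\mu_i)^2}{4\mu_i}
=-\sum_i\ln(1-w_i^2)\ge\max_iw_i^2 .
\end{equation}
The derivative of $\ell(\cdot,Z)$ at $\Sigma_s$ in direction $xx^T$ is
\[
2x^T(\Sigma_s+Z)^{-1}x-x^T\Sigma_s^{-1}x=v^T\big(2(I+F_s)^{-1}-I\big)v,
\qquad v=\Sigma_s^{-1/2}x .
\]
The matrix on the right has eigenvalues $w_i$, and $\twonorm{v}^2\le1/\lambda$. So
the derivative is at most $\min\{1,\sqrt\ell\}/\lambda$ in absolute value. The
same holds for $x'$. This proves the first claim, and integrating over $s$ proves
the second.

(c) We have $F=G_0^TW^{-1}G_0$, where $G_0=G'X\Sigma^{-1/2}$ is an $N\times p$
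standard Gaussian matrix. Put $W_1=G_0^TG_0$. Given $G_0$, the matrix $F^{-1}$ is
Wishart with $(2N-p)-N+p=N$ degrees of freedom and scale
$W_1^{-1}$~\cite[Theorem 3.2.11]{Mui82}. Hence
$F=W_1^{1/2}W_2^{-1}W_1^{1/2}$ with independent $W_1,W_2\sim\mathcal W_p(N)$. Now
(c) follows from~\eqref{eq:wishart} if $C_0$ is large.

(d) This representation and $\E W_i^{-1}=I/(N-p-1)$ give
$\E\tr F=\E\tr F^{-1}=pN/(N-p-1)$. Using $\ln x\le x-1$ in~\eqref{eq:ell}, and
$N\ge2(p+1)$, we get
\[
\E\,\ell\le\tfrac14\,\E\tr(F+F^{-1}-2I)=\frac{p(p+1)}{2(N-p-1)}\le\frac{2p^2}N .
\]
By (a) and Jensen's inequality, $b_{2N}/b_N=\E e^{-N\ell/2}\ge e^{-p^2}$. \qed

\section{Proofs of Theorems~\ref{thm:sub} and~\ref{thm:df}}
\label{app:upper}
By Lemma~\ref{lem:compress}, it suffices in both cases to study $X^TMX$.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Write $N=N_0$ and $g_\Sigma=g_{N,\Sigma}$, extended by zero outside the positive
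definite cone. Let $X,X'$ differ in the first row. With $Z\sim g_\Sigma$ and
$q\eta=N/\lambda$,
\[
X^TMX=\eta\,(Z+\delta_1uu^T)+q^{-1}\sum_{i\ge2}\delta_ix_ix_i^T,
\qquad u=\sqrt{\lambda/N}\,x_1 .
\]
The last sum is independent of the first term and is the same for $X$ and $X'$. It
is therefore enough to compare the densities of $Z+\delta_1uu^T$, namely
\[
f_X(Z)=(1-q)\,g_\Sigma(Z)+q\,g_\Sigma(Z-uu^T).
\]
Suppose $Z_0=Z-uu^T\succ0$. Then $|Z_0|\le|Z|$, so~\eqref{eq:density} gives
\[
\frac{g_\Sigma(Z_0)}{g_\Sigma(Z)}\le\big(1+u^T(\Sigma+Z_0)^{-1}u\big)^N
\le(1+1/N)^N\le e .
\]
Otherwise $g_\Sigma(Z_0)=0$. In both cases
$(1-q)g_\Sigma\le f_X\le(1+2q)g_\Sigma$. The same holds for $X'$, and
Lemma~\ref{lem:student}(b) yields
\[
f_X\le\frac{1+2q}{1-q}\,e^{N/\lambda}f_{X'}\le e^{4q+\alpha/8}f_{X'}
\le e^\alpha f_{X'} .
\]

For accuracy, let $v_i=\Sigma^{-1/2}x_i$, so that $\sum_iv_iv_i^T=I$ and
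$\twonorm{v_i}^2\le1/\lambda$. In the notation of Lemma~\ref{lem:compress},
\[
A-I=R+\eta F,\qquad R=\sum_i(\delta_i/q-1)\,v_iv_i^T .
\]
With probability $0.99$ we have $\twonorm{\eta F}\le2\eta\le Cp/K$, and hence
$\fnorm{\eta F}\le Cp^{3/2}/K$. Next,
$\E\fnorm{R}^2\le q^{-1}\sum_i\twonorm{v_i}^4\le8p/K$, so
$\fnorm{R}\le C\sqrt{p/K}$ with probability $0.99$. The summands of $R$ have norm
at most $8/K$, and $\E R^2\preceq(8/K)I$. The matrix Bernstein
inequality~\cite[Theorem 5.4.1]{Ver18} and $K\ge p$ give
$\twonorm{R}\le C\sqrt{\ln(2p)/K}$ with probability $0.99$. On these events
$\twonorm{A}\le C$, and Lemma~\ref{lem:compress} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:df}]
Invariance holds because $G'O$ has the law of $G'$. If $K<9C_0p^2$, then
$\sqrt{p/K}\le Cp^{3/2}/K$, and the theorem follows from
Lemma~\ref{lem:student}(b,c) and Lemma~\ref{lem:compress}.

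Let $K\ge9C_0p^2$. Then $K\ge2N_0$ and $N_0\le K^2/(81p^2)$, so $J$ exists. The
density of $X^TMX$ is $|Z|^{-(p+1)/2}h(\ell(\Sigma,Z))$, where
\[
h(\ell)=\sum_{j=0}^J\omega_j,\qquad\omega_j=\pi_j\,b_{N_j}^{-1}\,e^{-N_j\ell/2}.
\]
Fix $\ell\ge0$. Let $i$ be the first index with $N_i\ell\ge10p^2$, or $i=J$ if
there is none. For $i\le j<J$, Lemma~\ref{lem:student}(d) gives
\[
\omega_{j+1}/\omega_j\le10\,e^{p^2-N_j\ell/2}\le10e^{-4}<1/4 .
\]
Therefore $\sum_{j>i}N_j\omega_j\le N_i\omega_i$, and
\[
|(\ln h)'(\ell)|=\frac{\sum_jN_j\omega_j}{2\sum_j\omega_j}\le N_i .
\]
Either $i=0$, or $N_i\ell<20p^2$, in which case
$N_i\sqrt\ell\le p\sqrt{20N_J}$. Combining this with
Lemma~\ref{lem:student}(b), for every $Z\succ0$,
\[
\Big|\frac d{ds}\ln h(\ell(\Sigma_s,Z))\Big|\le
\frac{\max\{2N_0,\ 9p\sqrt{N_J}\}}{\lambda}\le\frac K\lambda=\alpha .
\]
Integrating over $s\in[0,1]$ proves privacy.

With probability at least $0.9$ we have $N=N_J\ge K^2/(162p^2)$. Accuracy follows
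from Lemma~\ref{lem:student}(c) and Lemma~\ref{lem:compress}.
\end{proof}

\section{Proof of Lemma~\ref{lem:structure}}
\label{app:structure}
For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let
$\tau_j(A)=(\sum_{i>j}\sigma_i^2)^{1/2}$. Put $B=M-I$, $r=\lfloor p/8\rfloor$ and
$\tau=\tau_r(B)$. We use the following standard fact twice. The unit ball of a
$d$-dimensional normed space has a $1/2$-net of at most $5^d$ points, and the
supremum of a seminorm over the ball is at most twice its maximum over the net.

\medskip\noindent
\emph{Step 1: a small ball bound.} We show that for large $p$,
\begin{equation}
\label{eq:smallball}
\prob{\fnorm{U^TBU}<cp\tau}\le e^{-cp^2}.
\end{equation}
We may assume $\tau>0$. Let $U_1,U_2$ be disjoint blocks of
$h=\lfloor(p-1)/2\rfloor$ columns of $U$.

Given a matrix $A$ with $n$ columns and an integer $j\ge1$ with $\tau_j(A)>0$,
form $A^\flat$ by lowering the top $j$ singular values of $A$ to $\sigma_{j+1}$.
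Then $A^\flat$ is $A$ multiplied on the left by a contraction, and
\[
\fnorm{A^\flat}\ge\tau_j(A),\qquad\fnorm{A^\flat}^2\ge j\twonorm{A^\flat}^2 .
\]
Applying~\eqref{eq:HW2} to $I_h\otimes A^\flat$ gives, for $i=1,2$,
\begin{equation}
\label{eq:flat}
\prob{\fnorm{A^\flat U_i}<\tfrac12\sqrt h\,\fnorm{A^\flat}}\le2e^{-chj}.
\end{equation}

First take $A=B$ and $j=r$. Let $r'=\lfloor\beta p\rfloor$, where $\beta$ is a
small constant, so that $\sqrt{r'}\le\sqrt h/16$. If $V\in\R^{h\times r'}$ has
$\twonorm{V}\le1$, then $V^T\otimes B^\flat$ has Frobenius norm at most
$\sqrt{r'}\fnorm{B^\flat}$ and spectral norm at most $\twonorm{B^\flat}$.
By~\eqref{eq:HW2},
\[
\prob{\fnorm{B^\flat U_2V}>\tfrac18\sqrt h\,\fnorm{B^\flat}}\le2e^{-chr}.
\]
Take a union bound over a net of $5^{hr'}$ such matrices. If $\beta$ is small
enough, then except with probability $e^{-cp^2}$,
\[
\Big(\sum_{i\le r'}\sigma_i(B^\flat U_2)^2\Big)^{1/2}
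=\sup_{\twonorm{V}\le1}\fnorm{B^\flat U_2V}\le\tfrac14\sqrt h\,\fnorm{B^\flat}.
\]
Together with~\eqref{eq:flat}, this shows that except with probability
$e^{-cp^2}$,
\[
\tau_{r'}(BU_2)\ge\tau_{r'}(B^\flat U_2)\ge\tfrac14\sqrt h\,\fnorm{B^\flat}
\ge\tfrac14\sqrt h\,\tau .
\]
Condition on such a $U_2$, and apply~\eqref{eq:flat} to $U_1$ with $A=U_2^TB$ and
$j=r'$. Except with probability $2e^{-chr'}$ we get
$\fnorm{U_2^TBU_1}\ge h\tau/8$. Since $U_2^TBU_1$ is a submatrix of $U^TBU$, this
proves~\eqref{eq:smallball}.

\medskip\noindent
\emph{Step 2: concentration of the bulk.} Let $\Pi$ project on $2r$ eigenvectors
of $B$ whose eigenvalues are largest in absolute value. Put $B_0=\Pi B$ and
$B_1=B-B_0$. Then $\fnorm{B_1}\le\tau$ and $\twonorm{B_1}\le\tau/\sqrt r$. Let
\[
R=U^TB_1U-(\tr B_1)\,I_{p-1}.
\]
For symmetric $V$ with $\twonorm{V}\le1$,
\[
\tr(VR)=\mvec(U)^T(V\otimes B_1)\mvec(U)-\tr(V\otimes B_1).
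\]
Apply~\eqref{eq:HW1} with $x=4p^2$ to each point of a net of at most $5^{p^2}$ such
matrices. Except with probability $e^{-p^2}$,
\begin{equation}
\label{eq:nuclear}
\|R\|_*\le C\big(p\cdot\sqrt p\,\tau+p^2\tau/\sqrt r\big)\le Cp^{3/2}\tau .
\end{equation}

\medskip\noindent
\emph{Step 3: the matrix $Q$.} For $c_1$ small and $p_1$ large, the failure
probabilities in Steps 1 and 2 sum to at most $e^{-c_1p^2}$. By hypothesis, some
$U$ then satisfies~\eqref{eq:nuclear} and
$cp\tau\le\fnorm{U^TBU}\le2\rho n$. In particular $\tau\le C\rho n/p$.

For this $U$, let $P$ project on the kernel of $U^TB_0U$. Its rank is at least
$p-1-2r\ge p/2$, and $\tr(PU^TBU)=\tr P\cdot\tr B_1+\tr(PR)$. Hence
\[
|\tr B_1|\le\frac2p\big(2\rho n\sqrt p+Cp^{3/2}\tau\big)
\le\frac{C\rho n}{\sqrt p}.
\]
Set $Q=(I-\Pi)M=I-\Pi+B_1$. Since $\Pi$ commutes with $M$, we have
$0\preceq Q\preceq M$. Since $\tr\Pi\le p$, the bounds on $B_1$
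give~\eqref{eq:Q}. \qed

\section{Proof of Lemma~\ref{lem:spike}}
\label{app:spike}
We begin with two observations. For $L\ge1$, to \emph{cap} $Q\succeq0$ at level
$L$ is to replace each eigenvalue $\mu$ by $\min\{\mu,1+L\}$. The result $Q'$
satisfies
\begin{equation}
\label{eq:cap}
\begin{gathered}
0\preceq Q'\preceq Q,\qquad\twonorm{Q'-I}\le L,\qquad
\fnorm{Q'-I}\le\fnorm{Q-I},\\
\tr Q'\ge\tr Q-\fnorm{Q-I}^2/L,
\end{gathered}
\end{equation}
because $\mu-1-L\le(\mu-1)^2/L$.

Second, let $\xi$ be uniform on $[-1,1]^k$, and let $P$ be a projector of rank
$d\ge k/2$. The density of $\xi$ is at most $3^k$ times the standard Gaussian
density, and $\prob{\chi^2_d\le x}\le(ex/d)^{d/2}$ for $x\le d$. So for small
$\eps_0$,
\begin{equation}
\label{eq:cube}
\prob{\twonorm{P\xi}^2\le4\eps_0k}\le3^k(8e\eps_0)^{k/4}.
\end{equation}

Let $S$ be the support of $s$. Chernoff bounds apply to sums over $S$, as they
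remain valid for sampling without replacement~\cite[Theorem 4]{Hoe63}. We choose a
small constant $\alpha_0$ first, and then $\eps_0\le\alpha_0/4$.

\medskip\noindent
\emph{Case (i) with $\alpha\le\alpha_0$.} Cap $Q$ at level $L=\alpha_0/\alpha$.
This can only decrease $s^TQs$, and it lowers the trace by at most
$\eps_0n/\alpha_0\le n/4$. So we may assume $\tr Q\ge n/2$ and $\twonorm{Q}\le2L$.
The diagonal entries lie in $[0,2L]$, so $\tr Q_{SS}\ge k/4$ except with
probability $e^{-k/(32L)}$. Given such an $S$, apply~\eqref{eq:HW2} to
$Q_{SS}^{1/2}$ and $\sqrt3\,s_S$. It gives $s^TQs\ge k/48$ except with probability
$2e^{-ck/L}$. The total failure probability is at most
$3e^{-c\alpha k/\alpha_0}$. As $\alpha k\ge1$, this is less than $e^{-3\alpha k}$
for small $\alpha_0$.

\medskip\noindent
\emph{Case (i) with $\alpha>\alpha_0$.} Put $\theta=\eps_0/\alpha_0$, so that
$\fnorm{Q-I}^2\le\theta n$. Let $\Pi$ project on the eigenvectors of $Q$ with
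eigenvalue below $1/2$. Then $\tr\Pi\le4\theta n$ and $Q\succeq(I-\Pi)/2$. By
Chernoff's bound, $\tr\Pi_{SS}<k/4$ except with probability $(16e\theta)^{k/4}$.
In that case at least $k/2$ eigenvalues of $\Pi_{SS}$ are at most $1/2$, so
$Q_{SS}\succeq P/4$ for a projector $P$ of rank at least $k/2$.
By~\eqref{eq:cube},
\[
\prob{s^TQs\le\eps_0k}\le(16e\theta)^{k/4}+3^k(8e\eps_0)^{k/4}.
\]
For small $\eps_0$ this is less than $e^{-3k}\le e^{-3\alpha k}$.

\medskip\noindent
\emph{Case (ii).} The vector $Os$ has the law of $\twonorm{s}\,g/\twonorm{g}$,
with $g\sim N(0,I_n)$ independent of $s$. For $Q\succeq0$ one has
$\prob{g^TQg\le\tr Q-2\sqrt x\fnorm{Q}}\le e^{-x}$~\cite[Lemma 1]{LM00}. Hence
$g^TQg\ge n/2$ except with probability $e^{-\alpha k/(64\eps_0)}$. Also
$\twonorm{g}^2\le2n$ except with probability $e^{-n/8}$. Here
$n\ge9\alpha k/(16\eps_0)$, by (ii) and $\fnorm{Q}^2\ge(\tr Q)^2/n\ge9n/16$.
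Finally, $\twonorm{s}^2>4\eps_0k$ except with the probability in~\eqref{eq:cube}.
When all three bounds hold, $s^TO^TQOs>\eps_0k$. For small $\eps_0$ the three
failure probabilities sum to less than $e^{-3\alpha k}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Put $c_2=\min\{c_1/4,1/2\}$. We will choose a small constant $\eps$, and then a
large constant $p_0$. The constants $C$ below depend on neither. If $p<p_0$ or
$K<4p$, both claims follow from Proposition~\ref{prop:packing}. So assume
$p\ge p_0$ and $K\ge4p$.

Padding a database with zero rows amounts to deleting columns of $\Phi$, which
preserves privacy, accuracy and invariance. We may therefore assume
$n=\lceil16\lambda p\rceil\le17\lambda p$. Define
\[
a=c_2\min\{K,p^2\},\qquad k=\lceil a/\alpha\rceil,\qquad t=kp/n .
\]
For large $p_0$,
\begin{equation}
\label{eq:params}
a\ge c_2p,\qquad a\le\alpha k\le2a,\qquad tn\ge ap,\qquad
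\frac a{17K}\le t\le\frac a{8K}\le\frac1{16}.
\end{equation}
In particular $tp/\sqrt a\asymp\min\{p/\sqrt K,\,p^2/K\}$. It is thus enough to
derive a contradiction from
\begin{equation}
\label{eq:assume}
\rho\le\eps\,tp/\sqrt a
\end{equation}
in each of two cases: (i) also $\rho\le\eps\sqrt{p/K}$; (ii) the mask is
invariant. In case (i) let $O=I$. In case (ii) let $O$ be uniformly random
orthogonal and independent of everything else. In both cases $\Phi O$ has the law
of $\Phi$.

\medskip\noindent
\emph{Step 1: two databases.} Let $H=[y,U]$ be an $n\times p$ matrix of
independent signs with first column $y$. Let $u=\sqrt p\,s$, where $s$ is an
independent random $k$-spike. Put
\[
X=\frac{[y,\,U]}{2\sqrt p},\qquad X'=\frac{[y+u,\,U]}{2\sqrt p}.
\]
Call $H$ \emph{regular} if $\twonorm{H^TH-nI}\le7n/16$. Since
$\E\fnorm{H^TH-nI}^2\le p^2n$ and $n\ge64p^2$, this has probability at least
$0.9$.

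For regular $H$, pass from $X$ to $X'$ by changing $k$ rows one at a time. All rows
along the way have norm at most one. Since
$\twonorm{u}\le\sqrt{tn}\le\sqrt n/4$, the least singular value stays at least
$(\frac34\sqrt n-\frac14\sqrt n)/(2\sqrt p)\ge\sqrt\lambda$. So the whole path lies
in $\Sset_n(\lambda)$.

\medskip\noindent
\emph{Step 2: accuracy and privacy.} By accuracy on $X$, with probability at least
$0.6$ the matrix $H$ is regular and $\fnorm{H^T(\Phi^T\Phi-I)H}\le2\rho n$. This
event is unchanged by permuting the columns of $H$. Conditionally on it, the
$(1,1)$ entry $\twonorm{\Phi y}^2-n$ therefore has second moment at most
$4\rho^2n^2/p$. By Markov's inequality, with probability at least $0.45$ the
matrix $H$ is regular and $2\sqrt p\,\Phi X$ belongs to
\[
\mathcal E_U=\big\{[z,Y]:\ \fnorm{Y^TY-U^TU}\le2\rho n,\quad
\twonorm{z}^2\le n+4\rho n/\sqrt p\big\}.
\]
Apply group privacy for each regular $H$ and each $u$, and average. This gives
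$\prob{2\sqrt p\,\Phi X'\in\mathcal E_U}\ge0.45e^{-2a}$.

Now replace $\Phi$ by $\Phi O$. Because $\Phi$ is independent of $(O,H,u)$, some
\emph{fixed} value $M$ of $\Phi^T\Phi$ satisfies, with $M_O=O^TMO$,
\begin{align}
\label{eq:ev1}
\prob{\fnorm{U^T(M_O-I)U}\le2\rho n}&\ge0.4e^{-2a},\\
\label{eq:ev2}
\prob{(y+u)^TM_O(y+u)\le n+4\rho n/\sqrt p}&\ge0.4e^{-2a}.
\end{align}

\medskip\noindent
\emph{Step 3: the structure of $M$.} We have $0.4e^{-2a}>e^{-c_1p^2}$ for large
$p_0$. By~\eqref{eq:ev1}, Lemma~\ref{lem:structure} applies to $M_O$ for some value
of $O$. Its conclusion is invariant under orthogonal conjugation, so there is a
fixed $Q$ with $0\preceq Q\preceq M$ that satisfies~\eqref{eq:Q}.

By~\eqref{eq:params} and~\eqref{eq:assume}, we have
$\rho n/p\le\eps tn/\sqrt a$ and $\rho n/\sqrt p\le C\eps tn$. For large $p_0$ we
also have $\sqrt p\le\eps tn/\sqrt a$ and $p\le\eps tn$. Thus
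\begin{equation}
\label{eq:Q2}
\fnorm{Q-I}\le C\eps\,tn/\sqrt a,\qquad\tr Q\ge n-C\eps\,tn .
\end{equation}
Cap $Q$ at level $L=\eps tn/a\ge\eps p\ge1$, and call the result $Q$ again.
By~\eqref{eq:cap}, the trace drops by at most $C\eps tn$. So~\eqref{eq:Q2} still
holds, as does the first bound in~\eqref{eq:Q}. In addition $\twonorm{Q-I}\le L$
and $\twonorm{Q}\le2L$.

\medskip\noindent
\emph{Step 4: the spike must be erased.} Condition on $O$ and $u$. Put
$Q_O=O^TQO$ and $w=u^TQ_Ou$. Since $y^Ty=n$, inequality~\eqref{eq:HW1} for $Q_O-I$
shows that, except with probability $2e^{-3a}$,
\[
y^TQ_Oy\ge\tr Q-C\big(\sqrt a\,\fnorm{Q-I}+aL\big)\ge n-C\eps\,tn .
\]
We have $\twonorm{Q_Ou}^2\le2Lw$. By Hoeffding's inequality, except with
probability $e^{-3a}$,
\[
2y^TQ_Ou\ge-2\sqrt{12aLw}\ge-w/2-24\eps\,tn .
\]
When both bounds hold,
\[
(y+u)^TM_O(y+u)\ge(y+u)^TQ_O(y+u)\ge n-C\eps\,tn+w/2 .
\]
The event in~\eqref{eq:ev2} then forces $w\le C\eps tn=C\eps kp$. Hence, for large
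$p_0$,
\begin{equation}
\label{eq:erase}
\prob{s^TO^TQOs\le C\eps k}\ge0.4e^{-2a}-3e^{-3a}\ge e^{-3a}\ge e^{-3\alpha k}.
\end{equation}

\medskip\noindent
\emph{Step 5: the contradiction.} We check the hypotheses of
Lemma~\ref{lem:spike}, for $\eps$ small and then $p_0$ large. We have
$1/\alpha\le k\le n$ by~\eqref{eq:params}, and $\tr Q\ge3n/4$ by~\eqref{eq:Q2}. In
case (i), we use~\eqref{eq:Q}, $n\le17Kp/\alpha$ and $n\ge p^2$ to get
\[
\fnorm{Q-I}^2\le\frac{C\eps^2n^2}{pK}+2p\le\frac{C\eps^2n}\alpha+\frac{2n}p
\le\frac{\eps_0n}\alpha .
\]
In case (ii), we use~\eqref{eq:Q2}, $n\ge ap$ and $\alpha k\le2a$ to get
\[
\fnorm{Q}^2\le2n+\frac{C\eps^2n^2}a\le\Big(\frac2p+C\eps^2\Big)\frac{n^2}a
\le\frac{\eps_0n^2}{\alpha k}.
\]
In both cases Lemma~\ref{lem:spike} contradicts~\eqref{eq:erase} once
$C\eps\le\eps_0$. \qed

\section{Proof of Proposition~\ref{prop:packing}}
\label{app:packing}
Identify symmetric matrices with $\R^d$, $d=p(p+1)/2$, through their upper
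triangular entries. A symmetric matrix with independent entries uniform on
$[-1,1]$ has spectral norm at most $C\sqrt p$ with probability at least $1/2$. So
the set $\{E:0\preceq E\preceq I\}$ has volume at least $\frac12(c/\sqrt p)^d$. A
Frobenius ball of radius $\beta\sqrt p$ has volume at most $(C\beta/\sqrt p)^d$.
For a small constant $\beta$, the set therefore contains more than $2e^{2p^2}$
matrices at pairwise Frobenius distance at least $\beta\sqrt p$.

Let $j=\lceil\min\{\lambda,p/\alpha\}\rceil$. For each such $E$, let $X_E$ consist
of $\lceil\lambda\rceil$ copies of $I_p$, then $j$ copies of $E^{1/2}$, then zero
rows. Its Gram matrix is $\Sigma_E=\lceil\lambda\rceil I+jE\preceq4\lambda I$. By
accuracy, the event $\fnorm{Y^TY-\Sigma_E}\le4\lambda\rho$ has probability at least
$2/3$ on input $X_E$.

Any two of these databases are joined by at most $jp\le2p^2/\alpha$ steps inside
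$\Sset_n(\lambda)$. On a fixed one of them, each of the events thus has probability
at least $\frac23e^{-2p^2}$. The events cannot all be disjoint, so
$8\lambda\rho\ge j\beta\sqrt p$. This is the claimed bound. \qed

\end{document}
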